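# No Exact Semidefinite Formulation for the Projected Orthogonal Relaxation of QAP with Large Grid or Typical Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projected orthogonal relaxation of the quadratic assignment problem (***QAP***) replaces permutation matrices by orthogonal matrices with unit row and column sums. For a fixed symmetric matrix $B$, we ask whether the convex hull of the resulting matrices $XBX^T$ can be described by a semidefinite program (***SDP***) of any finite size.

We settle this for every $B$ in which at least nine distinct eigenvalues have an eigenvector with zero sum: a description exists if and only if $B$ has constant row sums. In particular, there is none for the Manhattan distance matrix of a rectangular grid with at least 18 points on one side. We also prove that a matrix of order $n$ from the Gaussian orthogonal ensemble admits no description, except with probability exponentially small in $n$. No complexity assumption is used.

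**Keywords:** Quadratic assignment problem, orthogonal relaxation, spectrahedral shadows, orbitopes, sums of squares.

# 1 Introduction

We study the limits of semidefinite bounds for the symmetric problem

$$(\boldsymbol{QAP})\qquad \min_{X\in\Pi}\ \operatorname{trace} AXBX^T,$$

where $\Pi$ is the set of $n\times n$ permutation matrices. Let $\mathcal O$ be the orthogonal group, $e$ the vector of ones, and $\mathcal E=\{X:Xe=X^Te=e\}$. Replacing $\Pi$ by $\mathcal O\cap\mathcal E$ gives the *projected orthogonal relaxation* [14]. It amounts to minimizing $\langle A,Y\rangle$ over

$$\mathcal K(B):=\operatorname{conv}\{XBX^T: X\in\mathcal O\cap\mathcal E\}.$$

Ding and Wolkowicz [9] characterized the corresponding hull without the constraint $X\in\mathcal E$, and Xia [22] gave it a semidefinite description of polynomial size. To keep the row and column sums, [9] projects and then adds cuts, which yields a bound. An exact semidefinite description of $\mathcal K(B)$ would complete this approach. We prove that no such description exists, of any size, in two situations.

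- The row sums of $B$ are not all equal, and at least nine distinct eigenvalues of $B$ have an eigenvector orthogonal to $e$ (Theorem 3.1). This includes the Manhattan distances of all large rectangular grids.
- $B$ is drawn from the Gaussian orthogonal ensemble, outside an event of exponentially small probability (Theorem 3.2).

For fixed $B$, ***QAP*** itself is a finite linear program over $\operatorname{conv}\{XBX^T:X\in\Pi\}$. Thus the original problem and its relaxation to $\mathcal O$ both have exact semidefinite formulations. In the cases above, the relaxation between them has none.

## 1.1 Outline

Sections 1.2 and 1.3 contain preliminaries and earlier work. Section 2 develops an obstruction to semidefinite descriptions, based on three weakly coupled degenerate optima. Section 3 constructs these optima, proves the main theorems, and applies them to grids, matrix liftings and branch and bound.

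## 1.2 Notation and Preliminaries

We write $\mathcal S^m$ for the symmetric matrices of order $m$, with the trace inner product, and $\mathcal S^m_+$ for the positive semidefinite cone. The orthogonal group of order $m$ is $\mathcal O_m$, and $e_i$ is the $i$th unit vector. *Analytic* means real analytic.

A convex set has a *lift* if it is an affine image of $L\cap\mathcal S^N_+$ for some affine space $L$ and some finite $N$. Lifts pass to affine images, exposed faces and closures; for closures see [12]. Hence $\mathcal K(B)$ has a lift exactly when one ***SDP*** feasible region, with $Y$ affine in its variables, gives the value of the relaxation for every $A$.

For $D\in\mathcal S^m$ and $b\in\mathbb R^m$, put

$$\mathcal M(D,b):=\{(WDW^T,Wb):W\in\mathcal O_m\},\qquad \mathcal K(D,b):=\operatorname{conv}\mathcal M(D,b).$$

The orbit $\mathcal M(D,b)$ is a compact semialgebraic analytic manifold. We denote its points by $(Y,y)$. Adding a multiple of $I$ to $D$, or multiplying $D$ or $b$ by a nonzero scalar, changes $\mathcal K(D,b)$ by an affine isomorphism.

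Let $\bar e=e/\sqrt n$, and let the columns of $V$ be an orthonormal basis of $e^\perp$. The matrices in $\mathcal O\cap\mathcal E$ are $\bar e\bar e^T+VWV^T$ with $W\in\mathcal O_{n-1}$ [14]. Writing $XBX^T$ in the basis $(\bar e,V)$ gives an affine isomorphism

$$\mathcal K(B)\cong\mathcal K(\hat B,\hat b),\qquad \hat B=V^TBV,\quad \hat b=V^TB\bar e. \tag{1.1}$$

Here $\hat b=0$ if and only if $B$ has constant row sums. Moreover, $Vv$ is an eigenvector of $B$ if and only if $v$ is an eigenvector of $\hat B$ orthogonal to $\hat b$.

We use the equality case of the trace inequality [20]: among the matrices $Y$ with a given spectrum, $\langle A,Y\rangle$ is largest exactly when one orthonormal basis diagonalizes both $A$ and $Y$ in nondecreasing order.

**Lemma 1.1** *Suppose that $\mathcal K(D,b)$ has a lift.*

1. *If $D$ is diagonal with strictly increasing entries and $J$ is an interval of indices, then the restrictions $D_J,b_J$ give a set $\mathcal K(D_J,b_J)$ with a lift.*
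2. *If $b=e_1$ and $D=\begin{pmatrix}d&\tilde b^T\\ \tilde b&\tilde D\end{pmatrix}$, then $\mathcal K(\tilde D,\tilde b)$ has a lift.*

**Proof.** For item 1, let $A$ be diagonal with entries $-1,0,1$ before, on and after $J$. The maximizers of $\langle A,WDW^T\rangle$ are the block diagonal $W$. Project the corresponding face onto the middle block. For item 2, the maximizers of $e_1^TWe_1$ are the matrices $W=1\oplus\tilde W$. Project this face onto $(\tilde W\tilde D\tilde W^T,\tilde W\tilde b)$. ■

## 1.3 Known Results on the Orthogonal Relaxations

Minimization over $\mathcal O$ gives the eigenvalue bound [11], for which strong Lagrangian duality holds [4]. The associated hull is the Schur–Horn orbitope [9, 17, 22]. It is a spectrahedron, as is every orbitope of a polar representation of a connected compact group [15].

By (1.1), the constraint $X\in\mathcal E$ introduces a linear term of rank one. The projected eigenvalue bound [14] separates this term from the quadratic one. The bounds in [3, 9] recover part of their interaction. With a linear term, the duality result of [4] can fail [21].

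The closest earlier result is due to Chen and Xia [8], who proved that minimization over $\mathcal O\cap\mathcal E$ is NP-hard. Shu [19] proved the same for the unbalanced Procrustes problem. These results leave open descriptions of exponential size, and they say nothing about a single fixed $B$. Our theorems address both points. The reduction in [8] encodes signs in small blocks that interact weakly. We also use weakly interacting blocks, but ours carry degenerate optima.

Scheiderer [18] gave the first convex semialgebraic sets without a lift. Further examples appear in [7, 10]. Lemma 2.1 is a version of his criterion, including his rescaling idea, and its first step follows [10, 13]. Lemma 2.3 concerns sums of separable and quadratic polynomials. Ahmadi, Dibek and Hall [1] showed that these can be nonnegative without being sums of squares. We need a prescribed pattern of mixed terms, so we give a separate proof, which starts from Hilbert's method of relations among point evaluations [5].

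# 2 Semidefinite Lifts and Degenerate Optima

## 2.1 A Necessary Condition for a Lift

**Lemma 2.1** *Suppose that $\mathcal K(D,b)$ has a lift. Let $\Psi$ be an analytic map from a neighbourhood of $0\in\mathbb R\times\mathbb R^d$ to $\mathcal M=\mathcal M(D,b)$. For small $\delta>0$, let $h_\delta$ be an affine function that is nonnegative on $\mathcal M$. If the finite limit*

$$p(x)=\lim_{\delta\downarrow0}h_\delta(\Psi(\delta,\delta x))$$

*exists for every $x\in\mathbb R^d$, then $p$ is a sum of squares of polynomials.*

**Proof.** Let $\mathcal K(D,b)=\pi(L\cap\mathcal S^N_+)$. After passing to a face of the cone, we may assume that $L$ contains a positive definite matrix. Choose a semialgebraic map $Z:\mathcal M\to L\cap\mathcal S^N_+$ with $\pi(Z(w))=w$. By strong duality, each affine $h\ge0$ on $\mathcal M$ can be written as

$$h(w)=c+\langle\Lambda,Z(w)\rangle=c+\|\Lambda^{1/2}Z(w)^{1/2}\|_F^2,\qquad c\ge0,\quad\Lambda\succeq0.$$

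Let the vector $u(w)$ list $1$ and the entries of $Z(w)^{1/2}$. Then $h=\|Qu\|^2$ for a constant matrix $Q$ of fixed size.

A semialgebraic map is analytic on a nonempty open subset of $\mathcal M$ [6]. The group $\mathcal O_m$ acts linearly on the ambient space and transitively on $\mathcal M$. After transforming the lift, we may therefore assume that $u$ is analytic near $\Psi(0)$.

The entries of $u(\delta,x):=u(\Psi(\delta,\delta x))$ are now convergent power series in $\delta$ whose coefficients are polynomials in $x$. Consider the span of all the vectors $u(\cdot,x)$ over the field of convergent Laurent series, and let $r$ be its dimension. Select $r$ coordinates onto which the span projects injectively. Let $\Delta(x_1,\dots,x_r)$ be the determinant of $u(\cdot,x_1),\dots,u(\cdot,x_r)$ in these coordinates.

Choose $x_1,\dots,x_r$ so that $\Delta$ vanishes to the least possible order at $\delta=0$. For each $x$ and all sufficiently small $\delta>0$, Cramer's rule gives

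$$u(\delta,x)=\sum_{i=1}^r v_i(\delta,x)\,u(\delta,x_i),\qquad v_i=\frac{\Delta(x_1,\dots,x,\dots,x_r)}{\Delta(x_1,\dots,x_r)},$$

with $x$ in position $i$. By minimality, $v_i(\delta,x)$ tends to a polynomial $q_i(x)$.

Write $h_\delta=\|Q_\delta u\|^2$. The vectors $Q_\delta u(\delta,x_i)$ are bounded, since their squared norms tend to $p(x_i)$. Along a subsequence they converge to vectors $z_i$. Hence $p(x)=\|\sum_i q_i(x)z_i\|^2$. ■

The next lemma computes such limits.

**Lemma 2.2** *Let $h(\delta,t)$ be analytic near $0\in\mathbb R\times\mathbb R^d$. Give $\delta$ weight $1$ and $t_i$ a positive integer weight $\omega_i$. Suppose that*

$$h(\delta,t)-h(\delta,0)=P(\delta,t)+(\text{terms of weight greater than }k),$$

*where $P$ is homogeneous of weight $k$ and $P(0,t)>0$ for $t\ne0$. Suppose also that $t_\delta$ minimizes $h(\delta,\cdot)$ on a fixed neighbourhood of $0$, and that $t_\delta\to0$. Then, as $\delta\downarrow0$,*

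$$\delta^{-k}\big[h(\delta,\delta^{\omega_1}x_1,\dots,\delta^{\omega_d}x_d)-h(\delta,t_\delta)\big]\to P(1,x)-\min P(1,\cdot).$$

**Proof.** Put $|t|=\sum_i|t_i|^{1/\omega_i}$. Near the origin, $h(\delta,t)-h(\delta,0)\ge c|t|^k-C\delta^k$ with $c>0$. Thus $|t_\delta|=O(\delta)$, so the rescaled minimizers are bounded. The rescaled functions $\delta^{-k}[h(\delta,t)-h(\delta,0)]$ converge to $P(1,\cdot)$ uniformly on bounded sets. Their minima therefore converge too. ■

## 2.2 A Quartic That Is Not a Sum of Squares

Call a coercive polynomial $p$ *bad* if $p-\min p$ is not a sum of squares. This property survives invertible affine substitutions, positive scaling and addition of constants. We use the fact that sums of squares of bounded degree form a closed cone.

**Lemma 2.3** *Let $\gamma_{12},\gamma_{23}\ne0$ and $\gamma_{13}\in\mathbb R$. There is a bad polynomial of the form*

$$\sum_{l=1}^3(\tau_lx_l^4+\kappa_lx_l^2+\lambda_lx_l)+\sum_{l<l'}\gamma_{ll'}x_lx_{l'},\qquad \tau_l>0. \tag{2.1}$$

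**Proof.**

1. *A bad sextic.* Let
$$p_C(s,z)=C\big[s^2(s-1)^2(s-2)^2+z^2(z-1)^2\big]+sz.$$
As $C\to\infty$, its minimizers approach the grid $\{0,1,2\}\times\{0,1\}$, and $\min p_C\to0$. Fix $C>0$ with $\min p_C>-1/82$, and suppose that $p_C-\min p_C=\sum_i q_i^2$.

   Give $s$ weight 2 and $z$ weight 3. Each $q=q_i$ has weight at most 6, so it is a combination of $1,s,s^2,s^3,z,sz,z^2$. Its second difference in $s$ is therefore independent of $z$. This gives
$$2q(1,1)=q(2,1)+\zeta,\qquad \zeta:=q(0,1)-q(0,0)+2q(1,0)-q(2,0),$$
and hence $3q(1,1)^2\le q(2,1)^2+3\zeta^2$. Define
$$\Lambda(h)=21\big[h(0,0)+h(1,0)+h(2,0)+h(0,1)\big]-3h(1,1)+h(2,1).$$
Applying Cauchy–Schwarz to $\zeta$ shows that $\Lambda(q^2)\ge0$. But $\Lambda(p_C-\min p_C)=-1-82\min p_C<0$. So $p_C$ is bad.

   After translating $s$, scaling and dropping a constant, we obtain a bad polynomial
$$\tilde p(s,z)=\tfrac{16}3s^6+\sum_{k=1}^4(a_ks^k+b_kz^k)+csz,\qquad b_4>0,\quad c\neq0.$$

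2. *Two quartic variables simulate the sextic one.* Put
$$T=\tfrac14(x_1-x_2)^2+\tfrac13(x_1^3-x_2^3)+\tfrac12(x_1^4+x_2^4).$$
With $x_1=s+d$ and $x_2=s-d$, we have
$$T=(d+s^2)^2+d^2\big(\tfrac23d+6s^2+d^2\big).$$
If $9s^2\ge-d$, then $T\ge(d+s^2)^2+d^4$. Otherwise $d<0$ and $T\ge d^2(\frac{64}{81}+\frac23d+d^2)>0$. Thus $T$ is positive away from the origin. Now let
$$P_\delta=T+\sum_{k=1}^4\big(\delta^{12-2k}a_kx_2^k+\delta^{12-3k}b_kx_3^k\big)+\delta^7c\,x_2x_3.$$
These polynomials are uniformly coercive for small $\delta$, and their minimizers tend to the origin.

   Use the coordinates $s$, $z=x_3$ and $r=d+s^2$, with weights $2,3,6$. The lowest part of $P_\delta$ has weight 12 and equals $r^2+\tilde p(s,z)$ at $\delta=1$. By Lemma 2.2, the rescaled restrictions of $P_\delta-\min P_\delta$ to $r=0$ converge to $\tilde p-\min\tilde p$. They have degree at most 8. Hence $P_\delta$ is bad for some small $\delta>0$, which we fix.

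3. *Normal form.* The mixed terms of $P_\delta$ are nonzero multiples of $x_1x_2$ and $x_2x_3$. For small $|\eta|$, the polynomial $P_\delta+\eta x_1x_3$ is still bad. Substitute $r_lx_l$ for $x_l$, where $r_2\ne0$ is small and $r_1,r_3$ are chosen to produce the coefficients $\gamma_{12},\gamma_{23}$. Then $|r_1r_3|$ is large, so $\eta=\gamma_{13}/(r_1r_3)$ is admissible. Finally, translate the variables to remove the cubic terms. ■

## 2.3 Penalties and Cusps

**Definition 2.1** *An analytic function $f$ has a* cusp *at $w$ if $w$ is its only global maximizer and, in analytic coordinates $(t,s)\in\mathbb R\times\mathbb R^k$ centred at $w$,*

$$f(w)-f=t^4+\|s\|^2.$$

*The vector $\partial/\partial t$ at $w$ spans the kernel of the Hessian. We call it the* soft direction, *and write $h'$ for the derivative of a function $h$ at $w$ in this direction.*

The next two lemmas are forms of the Lyapunov–Schmidt reduction and of the stability of a cusp singularity. Both keep track of global optimality.

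**Lemma 2.4** *Let $F\le0$ be analytic on a compact analytic manifold $M$. Suppose that its zero set is a nonempty analytic submanifold $H$, and that its Hessian is negative definite on an analytic bundle of complements $N_w$ to the tangent spaces of $H$. Let $G_\theta$ be an analytic family of functions on $M$, with $\theta$ near a fixed value.*

*For small $|\varepsilon|$ there is a map $\Theta(\varepsilon,\theta,\cdot):H\to M$, analytic in all arguments, with $\Theta(0,\theta,w)=w$ and the following properties.*

1. *The reduced function $R=(F/\varepsilon+G_\theta)\circ\Theta$ is analytic, also at $\varepsilon=0$, and*
$$R=G_\theta(w)+\varepsilon E(w)+O(\varepsilon^2),\qquad E(w)=\max_{z\in N_w}\big[dG_\theta(w)z+\tfrac12\nabla^2F(w)(z,z)\big].$$
*The maximizing $z$ is $\partial\Theta/\partial\varepsilon$ at $\varepsilon=0$.*
2. *For $\varepsilon>0$, we have $\max_M(F/\varepsilon+G_\theta)=\max_HR$. The map $\Theta$ carries a cusp of $R$, with its soft direction, to a cusp of $F/\varepsilon+G_\theta$.*

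**Proof.** Take analytic tubular coordinates $(w,z)$ with $z\in N_w$. For small $\varepsilon>0$, all global maximizers lie in a fixed small tube. On each fibre of the tube, $F+\varepsilon G_\theta$ is strictly concave. The implicit function theorem gives its maximizer $z(\varepsilon,\theta,w)$, which is analytic and vanishes at $\varepsilon=0$. This defines $\Theta$. Taylor expansion in $z$ gives item 1. Maximizing first over each fibre gives the equality in item 2, and the Morse lemma on the fibres gives the assertion about cusps. ■

**Lemma 2.5** *Let $Y:M\to\mathcal S^m$ be an analytic immersion of constant norm, with $M$ compact. Let $f(\theta,A,w)$ be analytic, with $f(0,A,w)=f_0(w)+\langle A,Y(w)\rangle$. Suppose that $f_0$ has a cusp. For all small $\theta$ there is $A(\theta)\in\mathcal S^m$ such that $f(\theta,A(\theta),\cdot)$ has a cusp. As $\theta\to0$, we have $A(\theta)\to0$, and the cusp and a vector along its soft direction converge to those of $f_0$.*

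*The same holds for maximization over a compact subset of $M$ that contains the cusp in its interior.*

**Proof.** Let $w_0$ be the cusp, with coordinates $(t,s)$. Choose a linear function $\ell$ of $Y$ with $\ell'=1$. The function $q=\|Y-Y(w_0)\|_F^2$ is affine in $Y$ on $M$, and $q(t,0)=ct^2+O(t^3)$ with $c>0$. Restrict $A$ so that $\langle A,Y\rangle=-\lambda\ell-\kappa q$, up to a constant.

Minimizing $-f$ locally over $s$ gives an analytic function $h(\theta,\lambda,\kappa,t)$. Up to a term independent of $t$,

$$h(0,\lambda,\kappa,t)=t^4+\lambda\ell(t,0)+\kappa q(t,0)+O(\lambda^2+\kappa^2).$$

At the origin, the Jacobian of $(h_t,h_{tt},h_{ttt})$ with respect to $(\lambda,\kappa,t)$ is triangular, with diagonal $1,2c,24$. So the equations $h_t=h_{tt}=h_{ttt}=0$ have a solution that depends analytically on $\theta$.

Since $h_{tttt}>0$ on a fixed neighbourhood, this solution gives the only maximizer of $f$ in a fixed neighbourhood of $w_0$. The Morse lemma in $s$ supplies the required normal form. Uniform convergence to $f_0$ excludes maximizers elsewhere. ■

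## 2.4 Three Coupled Cusps

On $\mathcal M(D,b)$, consider the functions

$$f_{A,a,g}(Y,y)=\langle A,Y\rangle+2a^Ty+\|Yg\|^2.$$

The last term is not linear. It will arise in Section 3.1 as a limit of linear objectives.

Let $D=\operatorname{Diag}(\beta)$ with $\beta$ nondecreasing. Let $J_1,J_2,J_3$ be intervals of indices such that $\beta_j<\beta_k$ whenever $j\in J_l$, $k\in J_{l'}$ and $l<l'$. Suppose that each $f_l=f_{A_l,a_l,g_l}$ has a cusp on $\mathcal M_l=\mathcal M(D_{J_l},b_{J_l})$. We define *couplings* $c_{ll'}$ in two cases.

- **Case I.** The intervals cover all indices, $\beta$ is strictly increasing, $b$ has no zero entry, and all $g_l=0$. Then $\mathcal M_l$ is a copy of the orthogonal group, with variable $W_l$. For $j\in J_l$, put $\rho_j=b_j(W_l^Ta_l)_j$, and set
$$c_{ll'}=\sum_{j\in J_l,\ k\in J_{l'}}\frac{\rho_j'\rho_k'}{\beta_k-\beta_j}.$$
- **Case II.** We have $b=0$ and all $a_l=0$. Put $\mu_l=g_l^TY_lg_l$ and $\nu_l=g_l^TY_l^2g_l$, and set
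$$c_{ll'}=\mu_l'\nu_{l'}'-\nu_l'\mu_{l'}'.$$

**Proposition 2.1** *In either case, suppose that $c_{12}c_{23}\ne0$. Then there are an analytic map $\Psi$ into $\mathcal M(D,b)$ and functions $f_\delta=f_{A_\delta,a_\delta,g_\delta}$, with data polynomial in $\delta$, such that*

$$\delta^{-6}\big[\max f_\delta-f_\delta(\Psi(\delta,\delta x))\big],\qquad x\in\mathbb R^3, \tag{2.2}$$

*converges pointwise to a polynomial that is not a sum of squares. In Case I we have $g_\delta=0$, and in Case II we have $a_\delta=0$.*

**Proof.**

1. *Separating the blocks.* Choose a nondecreasing vector $\alpha$ in which two different indices have equal entries exactly when they lie in the same $J_l$. Put $F=\langle\operatorname{Diag}(\alpha),Y-D\rangle$. By the trace inequality, $F\le0$, and its zero set is $H=\mathcal M_1\times\mathcal M_2\times\mathcal M_3$. In Case II, indices outside the three intervals give fixed blocks of order one.

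   Represent a point of $H$ by a block diagonal $W$, and replace $W$ by $We^{rK}$, with $K$ skew-symmetric. Then
$$F=-r^2\sum_{j<k}(\alpha_k-\alpha_j)(\beta_k-\beta_j)K_{jk}^2+O(r^3).$$
Entries with $\alpha_j=\alpha_k$ give directions tangent to $H$. Entries with $\beta_j=\beta_k$ occur only in Case II and give zero tangent vectors. The remaining entries define a complement to which Lemma 2.4 applies.

2. *The interaction.* For scalars $\sigma_l>0$, assemble $a$ from the $\sigma_la_l$ and $g$ from the $\sqrt{\sigma_l}\,g_l$, with zeros elsewhere. Let $G=f_{A,a,g}$, where $A$ is any block diagonal matrix. Put $u=W^Ta$ and $v=W^Tg$. For $j<k$ in different blocks, the derivative of $G$ with respect to $K_{jk}$ is twice the bracket below. Hence
$$E=\sum_{l<l'}\ \sum_{j\in J_l,\ k\in J_{l'}}\frac{\big[u_jb_k-u_kb_j+(\beta_k^2-\beta_j^2)v_jv_k\big]^2}{(\alpha_k-\alpha_j)(\beta_k-\beta_j)}.$$
This function does not depend on $A$.

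   Let $d_{ll'}>0$ be the difference between the values of $\alpha$ on $J_{l'}$ and $J_l$. Apart from functions of a single block, the $(l,l')$ term is
$$-\frac2{d_{ll'}}\sum_{j,k}\frac{\rho_j\rho_k}{\beta_k-\beta_j}\quad\text{in Case I},\qquad \frac{\mu_l\nu_{l'}-\nu_l\mu_{l'}}{d_{ll'}}\quad\text{in Case II},$$
multiplied by $\sigma_l\sigma_{l'}$. For Case II, expand $(\beta_k-\beta_j)(\beta_k+\beta_j)^2$ and note that $\sum_{j\in J_l}v_j^2$ is constant. Thus, at the point $w_0\in H$ formed by the three cusps,
$$\frac{\partial^2E}{\partial t_l\,\partial t_{l'}}=-\gamma_{ll'}\sigma_l\sigma_{l'},$$
where $\gamma_{ll'}$ is $c_{ll'}$ times a nonzero constant independent of $\sigma$.

3. *Tuning the objective.* Take $\varepsilon=\delta^2$ and
$$A=\bigoplus_l\sigma_lA_l+\delta^2A^{(2)}+\delta^3A^{(3)},$$
with $A^{(2)},A^{(3)}$ block diagonal. In both cases $Y$ is an immersion on $H$. We can therefore choose $A^{(2)}$ so that $E+\langle A^{(2)},Y\rangle$ is stationary at $w_0$.

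   By adding multiples of the affine functions $\|Y_l-Y_l(w_0)\|_F^2$, we can also prescribe its coefficients of $t_l^2$. Neither operation changes the coefficients of $t_lt_{l'}$. Similarly, $A^{(3)}$ can prescribe the linear terms in $t$.

   Give $\delta$ and $t_l$ weight 1, and give $s_l$ weight 2. Up to terms of weight at least 5, the reduced function then satisfies
$$R(w_0)-R=\sum_l\big[\sigma_l(t_l^4+\|s_l\|^2)+\delta^2\kappa_lt_l^2+\delta^3\lambda_lt_l\big]+\delta^2\sum_{l<l'}\gamma_{ll'}\sigma_l\sigma_{l'}t_lt_{l'},$$
with $\kappa_l,\lambda_l$ at our disposal. Let $p(t)$ be the right side at $\delta=1$, $s=0$. In the variables $\sigma_lt_l$, it is an arbitrary polynomial of the form (2.1), with $\tau_l=\sigma_l^{-3}$. Choose it to be bad.

4. *The limit.* As $\delta\to0$, the function $R$ converges uniformly to $\sum_l\sigma_lf_l$, so its maximizers tend to $w_0$. Let $f_\delta=F+\delta^2G$, up to a constant. Let $\Psi(\delta,t)$ be the image under $\Theta$ of the point with coordinates $(t,s=0)$. By Lemmas 2.2 and 2.4, the limit of (2.2) is $p-\min p$. ■

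# 3 The Projected Similarity Set

## 3.1 Matrices with Zero-Sum Eigenvectors

We first construct the cusps for Case II.

**Lemma 3.1** *Let $D$ have exactly three distinct eigenvalues $\beta_-<\beta_0<\beta_+$, with $\beta_-$ and $\beta_+$ simple. Some $f_{A,0,g}$ has a cusp on $\mathcal M(D,0)$ with the following properties.*

1. *The functions $\mu=g^TYg$ and $\nu=g^TY^2g$ satisfy $\mu'\ne0$ and $2\beta_-<\nu'/\mu'<2\beta_+$.*
2. *The vector $g$ is not orthogonal to any eigenspace of the maximizer.*

**Proof.** Put $F(Y)=e_1^T(Y-\beta_-I)(Y-\beta_+I)e_1$. This is a negative multiple of the squared distance from $e_1$ to the plane spanned by the two extreme eigenvectors of $Y$. The map from $Y$ to this plane is a submersion onto the Grassmannian. So $F$ satisfies the assumptions of Lemma 2.4, and $H$ consists of the matrices whose plane contains $e_1$. They are

$$Y=\beta_0I+h\big[\kappa(e_1e_1^T+\xi\xi^T)+(e_1e_1^T-\xi\xi^T)\cos\phi+(e_1\xi^T+\xi e_1^T)\sin\phi\big],$$

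where $\xi\perp e_1$ is a unit vector and

$$h=\frac{\beta_+-\beta_-}2,\qquad\kappa=\frac{\beta_++\beta_--2\beta_0}{2h}\in(-1,1).$$

This parametrization is a double cover, identifying $(\xi,\phi)$ with $(-\xi,-\phi)$.

Choose a symmetric $A_0$ with $(A_0)_{11}=0$ such that, for unit $\xi\perp e_1$,

$$\omega:=\xi^TA_0\xi=\frac{\xi_2\xi_3-\kappa}{1-\kappa^2},\qquad\eta:=2e_1^TA_0\xi=\frac{\xi_2}{\sqrt{1-\kappa^2}}.$$

On $H$ we have $\langle A_0,Y\rangle=\text{const}+h\psi$, where $\psi=\kappa\omega-\omega\cos\phi+\eta\sin\phi$. Put $\varrho=\sqrt{\omega^2+\eta^2}$ and $r^2=\sum_{i\ge4}\xi_i^2$. Direct calculation gives $1-\kappa\omega>0$ and

$$(1-\kappa^2)\big[(1-\kappa\omega)^2-\varrho^2\big]=1-\xi_2^2\xi_3^2-\xi_2^2=\xi_3^4+(1+\xi_3^2)r^2.$$

Consequently,

$$1-\psi=\frac{\xi_3^4+(1+\xi_3^2)r^2}{(1-\kappa^2)(1-\kappa\omega+\varrho)}+(\varrho+\omega\cos\phi-\eta\sin\phi).$$

Both terms are nonnegative. The first vanishes only at $\xi=\pm e_2$, where $\eta\ne0$. Near these points the second equals $\varrho\,(1-\cos(\phi-\phi_\xi))$, where $(\cos\phi_\xi,\sin\phi_\xi)=(-\omega,\eta)/\varrho$. Hence $\langle A_0,Y\rangle$ has a cusp on $H$. Its soft direction varies $\xi_3$ while keeping $\phi=\phi_\xi$ and $r=0$.

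In this direction $\omega'\ne0$ and $\eta'=0$. Therefore

$$(Y_{11})'=-h\,\omega'\eta^2/\varrho^3\ne0.$$

Since $F=0$ on $H$, we also have $((Y^2)_{11})'=(\beta_-+\beta_+)(Y_{11})'$.

By Lemmas 2.4 and 2.5, for small $\varepsilon>0$ the function $F/\varepsilon+\langle A_\varepsilon,Y\rangle$ has a cusp $Y_\varepsilon$ on the whole orbit, where $A_\varepsilon\to A_0$. Up to a constant, this function has the form $f_{A,0,g}$ with $g=e_1/\sqrt\varepsilon$. Item 1 follows by continuity.

At the limiting cusp $\sin\phi\ne0$, which proves item 2 for the extreme eigenspaces. Suppose that it fails for the middle eigenspace along a sequence $\varepsilon\to0$. Then $dF(Y_\varepsilon)=0$. So $Y_\varepsilon$ is stationary for $\langle A_\varepsilon,\cdot\rangle$ on the orbit, and it commutes with $A_\varepsilon$. In the limit, $A_0$ preserves $\operatorname{span}(e_1,e_2)$. This contradicts $(A_0)_{23}\ne0$. ■

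Next we obtain the term $\|Yg\|^2$ from affine functions in one more dimension.

**Lemma 3.2** *On $\mathcal M(0\oplus D,e_1)$, with points $(\bar Y,y)$, consider the affine function*

$$\varphi_\varepsilon=2\varepsilon^{-2}(y_1-1)-2\varepsilon^{-1}(0,g^T)\bar Ye_1+\langle0\oplus A,\bar Y\rangle.$$

*There is a map $\Theta$ from $\mathcal M(D,0)$ into this orbit, analytic in $(\varepsilon,A,g,Y)$ for small $|\varepsilon|$ and $(A,g)$ near any fixed value, such that*

$$\varphi_\varepsilon\circ\Theta=f_{A,0,g}+O(\varepsilon),\qquad y\circ\Theta=e_1+\varepsilon\binom0{Yg}+O(\varepsilon^2).$$

*Both functions are analytic at $\varepsilon=0$. For $\varepsilon>0$, we have $\max\varphi_\varepsilon=\max\varphi_\varepsilon\circ\Theta$, and $\Theta$ carries cusps and their soft directions to those of $\varphi_\varepsilon$.*

**Proof.** Apply Lemma 2.4 with $F=2(y_1-1)=-\|y-e_1\|^2$. Its zero set consists of the points $(0\oplus Y,e_1)$. Take as complements the directions obtained by rotating $e_1$ towards $(0,z)$. Along such a direction, $y$ changes by $(0,z)$ and $\bar Ye_1$ changes by $(0,-Yz)$.

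For $G=-2(0,g^T)\bar Ye_1+\varepsilon\langle0\oplus A,\bar Y\rangle$, this gives

$$E=\max_z\big(2g^TYz-\|z\|^2\big)=\|Yg\|^2,$$

attained at $z=Yg$. Hence $R=\varepsilon f_{A,0,g}+O(\varepsilon^2)$. The lemma follows because $\varphi_\varepsilon=(F/\varepsilon+G)/\varepsilon$. ■

**Theorem 3.1**

1. *Suppose that $b\ne0$ and that at least nine distinct eigenvalues of $D$ have an eigenvector orthogonal to $b$. Then $\mathcal K(D,b)$ has no lift.*
2. *Suppose that at least nine distinct eigenvalues of $B\in\mathcal S^n$ have an eigenvector orthogonal to $e$. Then $\mathcal K(B)$ has a lift if and only if $B$ has constant row sums.*

**Proof.** For item 1, assume that a lift exists. Normalize $b=e_1$. If $b$ is not an eigenvector of $D$, apply Lemma 1.1(2). The new vector $\tilde b$ is nonzero. An eigenvector $(0,v)$ of $D$ gives an eigenvector $v\perp\tilde b$ of $\tilde D$ with the same eigenvalue. Thus the hypotheses persist while the dimension falls.

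Eventually $b$ is an eigenvector. After a shift, we obtain a lift of $\mathcal K(0\oplus D_0,e_1)$, where $D_0$ is diagonal, has nondecreasing entries, and has at least nine distinct eigenvalues.

Divide nine consecutive distinct eigenvalues of $D_0$ into three consecutive triples. For triple $l$, let $J_l$ contain the last index of its smallest value, all indices of its middle value, and the first index of its largest value. Lemma 3.1 gives a cusp on each block. The three ratios $\nu_l'/\mu_l'$ lie in disjoint intervals, so

$$c_{ll'}=\mu_l'\mu_{l'}'\left(\frac{\nu_{l'}'}{\mu_{l'}'}-\frac{\nu_l'}{\mu_l'}\right)\ne0.$$

Case II of Proposition 2.1 supplies $f_\delta$ and $\Psi$ on $\mathcal M(D_0,0)$. Apply Lemma 3.2 to the data of $f_\delta$, with $\varepsilon=\delta^7$. The function

$$h_\delta=\delta^{-6}(\max\varphi_\varepsilon-\varphi_\varepsilon)$$

is affine and nonnegative on $\mathcal M(0\oplus D_0,e_1)$. Along the analytic map $\Theta\circ\Psi$, it differs from (2.2) by $O(\delta)$. Its limit is therefore not a sum of squares, contrary to Lemma 2.1.

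For item 2, use (1.1). If $\hat b\ne0$, item 1 applies. If $\hat b=0$, then [9, Theorem 2.1 and Remark 2.2] and [22] describe the hull as

$$\Big\{\sum_i\lambda_i(\hat B)Y_i:\ \sum_iY_i=I,\ \operatorname{trace}Y_i=1,\ Y_i\succeq0\Big\},$$

where the $\lambda_i(\hat B)$ are the eigenvalues of $\hat B$. This is a lift. ■

## 3.2 Random Matrices

A generic matrix has no eigenvector orthogonal to $e$. To treat such matrices we use Case I, which is stable under perturbation of the data.

**Lemma 3.3** *There is a nonempty open set $\mathcal U$ of pairs $(\beta,b)\in\mathbb R^{12}\times\mathbb R^{12}$, with $\beta$ strictly increasing, on which $\mathcal K(\operatorname{Diag}(\beta),b)$ has no lift.*

**Proof.** Apply Lemma 3.1 to $\operatorname{Diag}(1,2,3)$. Its cusp has $\nu'\ne0$. By Lemmas 3.2 and 2.5, for small $\varepsilon>0$ we obtain a function $f_{A,a,0}$, with $a=\varepsilon^{-2}e_1$, that has a cusp on $\mathcal M(\operatorname{Diag}(0,1,2,3),e_1)$. Along $\Theta$,

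$$a^Ty=\varepsilon^{-2}\big(1-\tfrac12\|y-e_1\|^2\big)=\varepsilon^{-2}-\tfrac12\nu+O(\varepsilon).$$

Thus $(a^Ty)'\ne0$ for small $\varepsilon$.

Let $W_0=(y,x_1,x_2,x_3)\in\mathcal O_4$ represent this cusp, so that $x_j$ belongs to the eigenvalue $j$. Since $x_j\perp y$,

$$e_1^Tx_j=-(y-e_1)^Tx_j=-\varepsilon j\,(0,g^T)x_j+O(\varepsilon^2).$$

By Lemma 3.1(2), this is nonzero for small $\varepsilon$. Fix such an $\varepsilon$, and choose the signs of the $x_j$ so that $W_0^Ta>0$ entrywise.

On $\mathcal O_4$, the maximizers differ only in these three signs. So $W_0$ is the only maximizer on the compact set $\{W:W^Ta\ge0\}$, and it lies in the interior. Use Lemma 2.5 on this set to perturb $e_1$ to a vector $b^*>0$, adjusting only $A$ and retaining a cusp.

If $W^Ta$ has a negative entry, reversing the corresponding column of $W$ strictly increases the new objective. Hence the new cusp is the only maximizer on all of $\mathcal O_4$. By continuity, $\sum_j\rho_j'=(a^TWb^*)'\ne0$.

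Now take three copies of this block, with eigenvalues $lT+(0,1,2,3)$ for $l=1,2,3$. Shifting a spectrum changes its objective only by a constant. For large $T$,

$$c_{12}=c_{23}=T^{-1}\Big(\sum_j\rho_j'\Big)^2+O(T^{-2})\ne0.$$

Fix such a $T$. By Lemma 2.5, every nearby pair $(\beta,b)$ also has three cusps with $c_{12}c_{23}\ne0$. In Case I the functions $f_\delta$ of Proposition 2.1 are linear. Lemma 2.1 therefore excludes a lift. ■

In the *Gaussian orthogonal ensemble* (GOE), the entries on and above the diagonal are independent centred normal variables. Their variance is 2 on the diagonal and 1 elsewhere.

**Theorem 3.2** *For every $n\ge13$, there is a nonempty open set of $B\in\mathcal S^n$ for which $\mathcal K(B)$ has no lift. There is also an absolute constant $c\in(0,1)$ such that, for a GOE matrix $B$ of order $n$, the set $\mathcal K(B)$ has no lift with probability at least*

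$$1-(1-c)^{\lfloor(n-1)/12\rfloor}.$$

**Proof.** Suppose that $\hat B$ has simple eigenvalues $\beta_1<\dots<\beta_{n-1}$. Let $b$ be the coordinate vector of $\hat b$ in a corresponding orthonormal eigenbasis. By Lemmas 1.1(1) and 3.3, there is no lift if $(\beta_J,b_J)\in\mathcal U$ for some interval $J$ of twelve indices. This proves the first assertion.

We may take $\mathcal U=\mathcal U_1\times\mathcal U_2$, with both factors open. We may then enlarge $\mathcal U_1$ so that it is invariant under increasing affine maps of the real line.

For GOE data, orthogonal invariance shows that $\hat B$ is GOE and that $b$ is a standard normal vector independent of $\beta$. The density of $\beta$ on increasing tuples is proportional to

$$\Delta(\beta)\exp\Big(-\tfrac14\sum_j\beta_j^2\Big),\qquad\Delta(\beta)=\prod_{j<k}|\beta_k-\beta_j|;$$

see [2, Section 2.5].

Fix $J$, and condition on the entries of $\beta$ and $b$ outside $J$. The conditional density of $\beta_J$ is proportional to $\Delta(x)\prod_iw(x_i)$. Here $w$ is the probability density proportional to

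$$e^{-x^2/4}\prod_{k\notin J}|x-\beta_k|$$

on the gap between the neighbouring eigenvalues, and zero elsewhere. It is log-concave. By the affine invariance of $\mathcal U_1$, we may normalize it to have mean 0 and variance 1.

Every such density is at least $c_0$ on $[-c_0,c_0]$, for an absolute $c_0>0$. Its absolute moment of each fixed order is also bounded by an absolute constant [16, Section 5]. Hence $\int\Delta(x)\prod_iw(x_i)\,dx\le C_0$ for an absolute $C_0$. The conditional probability that $(\beta_J,b_J)\in\mathcal U$ is therefore at least

$$\Pr(b_J\in\mathcal U_2)\ \frac{c_0^{12}}{C_0}\int_{\mathcal U_1\cap[-c_0,c_0]^{12}}\Delta(x)\,dx=:c>0.$$

This bound is independent of $n$, $J$ and the conditioning. Apply it successively to $\lfloor(n-1)/12\rfloor$ disjoint intervals. ■

## 3.3 Grids, Matrix Liftings, and Branch and Bound

**Corollary 3.1** *Let $B$ be the Manhattan distance matrix of a $p\times q$ grid, where $p\ge18$ and $q\ge1$. Then $\mathcal K(B)$ has no lift.*

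**Proof.** Put $T_p=(|i-j|)_{i,j=1}^p$. Then $B=T_p\otimes ee^T+ee^T\otimes T_q$, and its row sums are not constant. If $L$ is the Laplacian of the path on $p$ vertices, then

$$LT_p=-2I+(e_1+e_p)e^T.$$

The vectors that change sign under reversal form a subspace of $e^\perp$ of dimension $\lfloor p/2\rfloor$. Both $L$ and $T_p$ preserve it, so $T_p=-2L^{-1}$ there. The matrix $L$ is irreducible and tridiagonal, and hence has simple spectrum. Thus $T_p$ has at least nine eigenvectors $v\perp e$ with distinct eigenvalues $\lambda$. Since $B(v\otimes e)=q\lambda\,(v\otimes e)$, Theorem 3.1 applies. ■

The matrix lifting of [9] keeps $X$ along with $XBX^T$, so that linear costs are allowed. For this joint hull, constant row sums do not help.

**Corollary 3.2** *If $\hat B$ has at least ten distinct eigenvalues, then*

$$\operatorname{conv}\{(X,XBX^T):X\in\mathcal O\cap\mathcal E\}$$

*has no lift. The same holds if $XB^2X^T$ is adjoined.*

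**Proof.** For any eigenvector $b$ of $\hat B$, these sets map linearly onto $\mathcal K(\hat B,b)$. Apply Theorem 3.1(1). ■

When $B$ has constant row sums, $\mathcal K(B)$ has a lift. A single branching step can destroy it.

**Corollary 3.3** *Let $B$ have constant row sums, and let $\hat B$ have at least nine distinct multiple eigenvalues. If $B_{21},\dots,B_{n1}$ are not all equal, then*

$$\operatorname{conv}\{XBX^T:X\in\mathcal O\cap\mathcal E,\ X_{11}=1\}$$

*has no lift. This applies to the adjacency matrix of the $n$-cycle for $n\ge19$.*

**Proof.** The feasible matrices are the orthogonal matrices that fix $e$ and $e_1$. Let the columns of $U$ be an orthonormal basis of $\{e,e_1\}^\perp$. Since $U^TBe=0$, the hull is affinely isomorphic to $\mathcal K(U^TBU,U^TBe_1)$. The assumption on the first column gives $U^TBe_1\ne0$.

Each multiple eigenvalue of $\hat B$ gives an eigenvector $Uv$ of $B$. Then $v$ is an eigenvector of $U^TBU$ orthogonal to $U^TBe_1$, and Theorem 3.1(1) applies. The cycle has $\lfloor(n-1)/2\rfloor$ double eigenvalues. ■

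**Remark 3.1** *Each level of the moment hierarchy for $\mathcal O\cap\mathcal E$ is an **SDP** whose feasible region does not depend on $A$. Hence, whenever $\mathcal K(B)$ has no lift, no level of this hierarchy is exact for all $A$, even with $n$ and $B$ fixed.*

# 4 Conclusion

The semidefinite description of the orthogonal similarity hull does not in general survive the addition of the row and column sum constraints. When nine distinct eigenvalues have zero-sum eigenvectors, it survives exactly when the row sums of $B$ are constant. It also fails with high probability for large GOE matrices. For these $B$, every semidefinite outer approximation of $\mathcal K(B)$ has a gap for some $A$, however many variables it uses.

Our results concern exact descriptions and do not bound the size of that gap. We have not tried to minimize the constants nine and thirteen. A classification of all $B$ for which $\mathcal K(B)$ has a lift remains open.
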